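# Sparse Subspace Clustering with an $\ell_1$ Loss: Sharp Limits for Corrupted and Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse subspace clustering (SSC) groups points lying near a union of subspaces by writing each point as a sparse combination of the others. When errors are expected to be sparse, it is standard to measure the residual in the $\ell_1$ norm. Charles, Jalali and Willett withdrew an analysis of this variant and left its guarantees open. We determine its tolerance to noise and to missing data. For random $d$-dimensional subspaces of $\mathbb R^n$ with $n\ge d^3$, the tolerance to bounded adversarial noise has order $(\log d/d)^{3/4}$, and we find the exact constant. This is polynomially worse than least squares. When the dimensions differ, adding samples can lower the tolerance, and past an explicit threshold the tolerance is exactly zero. For missing entries at unknown locations, the tolerable fraction per sample is exactly $1/3$ for the worst fixed mask and $1/2$ for a random mask. Earlier guarantees for SSC allow a fraction of order $1/d$.

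## 1 Introduction

In motion segmentation, face clustering and recommender systems, the columns of a data matrix $X\in\mathbb R^{n\times N}$ often lie near a union of low-dimensional subspaces. Sparse subspace clustering [EV13] expresses each column through the others and applies spectral clustering to the coefficients. Its theory centers on the *subspace detection property* [SC12], which says that each column uses only columns from its own subspace.

Two relaxations are common for corrupted data:

$$\min_C\ \|C\|_1+\tfrac\lambda2\|XC-X\|_F^2\quad\text{subject to}\quad \operatorname{diag}(C)=0,\tag{1.1}$$

$$\min_C\ \|C\|_1+\lambda\|XC-X\|_1\quad\text{subject to}\quad \operatorname{diag}(C)=0.\tag{1.2}$$

We call these LS-SSC (least squares) and LAD-SSC (least absolute deviations). Neither needs the locations of the corruptions.

For random $d$-dimensional subspaces, Charles, Jalali and Willett [CJW] give guarantees for LS-SSC with noise of norm $O(1/\sqrt d)$ that is independent of the other subspaces, or with $O(n/d)$ missing entries per sample. Their first version studied (1.2). They removed that analysis because of an error, and they explain that the dual vectors of (1.2) resist their projection argument. We ask how far their results can be carried over to (1.2).

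### 1.1 Summary of Main Results

Their three guarantees fare differently. The deterministic guarantee has no analogue, even for orthogonal subspaces. The rate $1/\sqrt d$ carries over for independent noise, but not for adversarial noise. The missing data guarantee can be improved by a factor of order $d$, and no further. Informal statements follow.

**Theorem 1.1 (adversarial noise).** *Draw $d^\alpha$ samples from each of several random subspaces with dimensions ranging from $\vartheta d$ to $d$, where $n\ge d^3$. Put $\chi=\alpha(1-\vartheta)$. With the best $\lambda$, the noise tolerance of LAD-SSC is about $0.424\,(2\alpha\log d/d)^{3/4}$ if $\chi<1/2$. It is $d^{-1/4-\chi+o(1)}$ if $1/2\le\chi<1$, and zero if $\chi>1$.*

**Theorem 1.2 (missing data).** *Let $d\lesssim n/\log N$, with enough samples per dimension, and fill missing entries with zeros. LAD-SSC tolerates any fixed mask that hides a fraction below $1/3$ of each sample, and $1/3$ is optimal. For random masks and $o(n)$ samples per subspace, the threshold is $1/2$.*

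### 1.2 Comparison to Other Work

**The $\ell_1$ Loss.** Program (1.2) is the sparse-error formulation of [EV13]. The error in its first analysis is recorded in [CJW] and [TV18], and we know of no later subspace detection guarantee for it. Degraux et al. [DPFJ16] study support instability of sparse regression with nonsmooth losses. They treat a constrained program with a fixed clean design and small noise. Here the design is also corrupted, one $\lambda$ serves all columns, and the noise level is the unknown.

**Bounded Noise.** Wang and Xu [WX16] give LS-SSC an adversarial tolerance of order $r(r-\mu)$, where $r$ is the inradius and $\mu$ is their incoherence. Wang, Wang and Singh [WWS16] give an adversarial example for the connectivity of the SSC graph, which is a different property.

**Missing Data.** The best guarantees for SSC that we know allow $O(n/d)$ missing entries, up to a logarithm of the sampling density. This holds both without the locations [CJW] and with them [TV18]. For a different algorithm, based on thresholding inner products, Heckel and Bölcskei [HB15] allow a number that is linear in $n$ up to a logarithmic factor. These works give no matching lower bounds.

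**Borrowed Ideas.** Dual certificates and spherical cap bounds are used as in [SC12, WX16, CJW]. Working with the largest inner product in place of the inradius follows [TV18]. The $\ell_1$ norm is nearly Euclidean on random subspaces [FLM77], which links (1.2) to the square-root Lasso [BCW11]. Our continuous substitute for the sign function is in the spirit of the soft Hamming distance of [PV14].

## 2 Problem Setup

The clean matrix $Y$ has unit columns $y_j$. Of these, $N_\ell=\kappa_\ell d_\ell$ lie in a subspace $S_\ell$ of dimension $d_\ell$, for $\ell=1,\dots,L$. Put $d=\max_\ell d_\ell$. We write $\|\cdot\|$ for the Euclidean or operator norm. The *level* of a noise matrix $Z$ is $\max_j\|z_j\|$.

Let $T_i$ be the set of indices $j\ne i$ from the same subspace as $i$. Program (1.2) separates into the minimization of
$$F_i(c)=\|c\|_1+\lambda\|x_i-Xc\|_1,\qquad c_i=0,$$
for each $i$. We call $c$ *subspace-preserving* if it is supported on $T_i$.

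**Definition 1.** LAD-SSC *succeeds* if every minimizer of every $F_i$ is nonzero and subspace-preserving. It *fails* if, for some $i$, no minimizer has both properties.

**Definition 2.** The *tolerance* $\operatorname{tol}(Y)$ is the supremum of those $\delta$ for which some $\lambda$ makes LAD-SSC succeed on $X=Y+Z$ for every $Z$ of level at most $\delta$. We set $\sup\emptyset=0$.

Success is the criterion used in [CJW]. In Definition 2, $\lambda$ may depend on the clean data.

### 2.1 Preliminaries

For a standard normal variable $h$, define
$$\gamma=\mathbb E|h|=\sqrt{2/\pi},\qquad m=\mathbb E|h|^{3/2}=\frac{2^{3/4}\Gamma(5/4)}{\sqrt\pi},\qquad K=\frac1m\sqrt{\frac\gamma6}\approx0.424 .$$
The inradius $r$ is the minimum over $i$ of the inradius of $\operatorname{conv}\{\pm y_j:j\in T_i\}$ within its subspace.

### 2.2 Dual Vectors

Set
$$\Phi(x)=\frac{\|x\|_1}{\gamma\sqrt n},\qquad \Phi^*(\nu)=\gamma\sqrt n\,\|\nu\|_\infty,\qquad \Lambda=\lambda\gamma\sqrt n .$$
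Then $F_i(c)=\|c\|_1+\Lambda\Phi(x_i-Xc)$. The norms $\Phi$ and $\Phi^*$ are dual, with $\Phi(x)\le\|x\|/\gamma$ and $\|\nu\|\le\Phi^*(\nu)/\gamma$. Whenever $\Phi^*(\nu)\le\Lambda$, every $c$ satisfies
$$F_i(c)\ \ge\ \langle\nu,x_i\rangle+\sum_j\big(|c_j|-c_j\langle\nu,x_j\rangle\big).\tag{2.1}$$

## 3 Main Results

### 3.1 Deterministic Model

**Theorem 3.1 (No deterministic tolerance).** *For each integer $M\ge3$ there are data on two orthogonal planes in $\mathbb R^4$, with $r=\cos(\pi/M)$, such that adding any $\delta>0$ to one specified entry makes LAD-SSC fail for every $\lambda>0$.*

On these data LS-SSC tolerates all noise of level $r^2/(2+7r)$, by [WX16, Theorem 6]. The example is aligned with the coordinate axes. The next theorem shows that zero tolerance also occurs for typical data.

### 3.2 Random Model

In the *random model* of [CJW], the subspaces are independent and uniformly distributed. Given the subspaces, the samples are independent and uniform on their unit spheres.

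**Assumption 1.** As $d\to\infty$, we have $\min_\ell d_\ell/d\to\vartheta\in(0,1]$, $2\le L\le d^{O(1)}$ and $n\ge d^3$. For a fixed $\alpha\ge1$, we have $2d_\ell\le N_\ell=d^{\alpha+o(1)}$ uniformly in $\ell$.

Constant sampling density corresponds to $\alpha=1$. Define
$$\zeta=\sqrt{\frac{2\alpha\log d}{d}},\qquad \delta_*=K\zeta^{3/2},\qquad \chi=\alpha(1-\vartheta).$$

**Theorem 3.2 (Noise tolerance).** *In the random model under Assumption 1, with probability tending to one,*
$$\operatorname{tol}(Y)=\begin{cases}(1+o(1))\,\delta_*,&\chi<1/2,\\ d^{-1/4-\chi+o(1)},&1/2\le\chi<1,\\ 0,&\chi>1.\end{cases}$$
*The following also hold with probability tending to one.*

*(a) If $\chi>1$, there are $i,k$ such that replacing $y_i$ by $y_i+\delta y_k$ causes failure for all $\delta>0$ and all $\lambda>0$.*

*(b) If all $d_\ell=d$ and $L\ge d$, a single $Z$ of level $(1+o(1))\delta_*$ causes failure for all $\lambda>0$.*

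The transition at $\chi=1$ is abrupt: the tolerance falls from about $d^{-5/4}$ to zero. For example, two random subspaces of dimensions $d$ and $d/3$, with $d^2$ samples each, have tolerance zero.

### 3.3 Missing Data

**Assumption 2.** We observe $X=\Omega\odot Y+Z$, where $\Omega\in\{0,1\}^{n\times N}$ is fixed and $\|z_j\|_1\le\eta$ for all $j$. The clean samples and noise of each subspace are jointly independent of the clean samples of the other subspaces.

Let $O_j$ be the set of observed rows in column $j$. The *margin* of the mask is
$$\Delta=\min_i\Delta_i,\qquad \Delta_i=\frac1{n|T_i|}\sum_{j\in T_i}\big(|O_j\cap O_i|-|O_j\setminus O_i|\big).$$

**Theorem 3.3 (Missing data criterion).** *There are absolute constants $C_0,c_0>0$ with the following property. In the random model under Assumption 2, suppose that $\Delta>0$ and that $\kappa_\ell\ge C_0/\Delta^2$ for all $\ell$. For each $\lambda$ with*
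$$\frac{4\pi}{\Delta}\sqrt{\frac dn}<\lambda<\frac1{\sqrt{6\log N}+\eta},\tag{3.1}$$
*LAD-SSC succeeds with probability at least $1-\frac2N-Ne^{-c_0\Delta^2n}-\sum_\ell N_\ell e^{-c_0\Delta^2N_\ell}$.*

**Theorem 3.4 (Missing data thresholds).** *Fix $\omega\in(0,1)$. There are $C_\omega,c_\omega>0$ with the following property. In the random model, let $X=\Omega\odot Y$ and $N\to\infty$, with $\kappa_\ell\ge C_\omega$, $d\le c_\omega n/\log N$ and $\log N=o(\min_\ell N_\ell)$. Each conclusion below holds with probability tending to one.*

*(a) Consider fixed masks with at most $\omega n$ zeros per column. If $\omega<1/3$, LAD-SSC with $\lambda=1/\sqrt{7\log N}$ succeeds for any given such mask. If $\omega>1/3$, there is such a mask for which it fails for all $\lambda$.*

*(b) Suppose entries are hidden with probability $\omega$, independently of each other and of $Y$. If $\omega<1/2$, LAD-SSC succeeds with the same $\lambda$. If $\omega>1/2$ and $\min_\ell N_\ell=o(n)$, it fails for all $\lambda$.*

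### 3.4 Comparison with [CJW]

Theorem 3.4 raises the number of missing entries from $O(n/d)$ to $\Theta(n)$, for dimensions up to order $n/\log N$.

With no missing entries, Theorem 3.3 allows $\|z_j\|_1\lesssim\sqrt{n/d}$. This includes $\|z_j\|\lesssim1/\sqrt d$, the rate in [CJW] at constant density. By Theorem 3.2, the independence assumption cannot be dropped. For least squares it can.

**Proposition 3.5.** *In the random model under Assumption 1 with $\chi<1/2$, there is $c_1=c_1(\alpha,\vartheta)>0$ such that the tolerance of LS-SSC, defined as in Definition 2, is at least $c_1\zeta$ with probability tending to one.*

## 4 Sketch of Proofs

Complete proofs are in the appendices.

### 4.1 Dual Certificates and the Exponent 3/4

The dual vector of (1.2) is a multiple of the sign vector of the residual. Flipping the smallest fraction $t$ of the coordinates of a random unit vector takes noise of norm about $t^{3/2}$. Well-chosen flips create correlation of order $t$ with a sample from another subspace. Nonzero solutions require $\Lambda\gtrsim1/\zeta$, so false positives appear at $t\asymp\zeta$. Lemma B.2 bounds what any flips can achieve, and Lemma B.5 attains the bound.

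### 4.2 Unequal Dimensions

The largest subspace dictates $\Lambda$. In a smaller subspace the same $\Lambda$ produces coefficients with $\|c\|_1\approx d^{\chi-1/2}$, which amplify the noise by $1+\|c\|_1$. When $\chi>1$ the clean sample is fitted exactly, so arbitrarily small noise controls the signs of the residual.

### 4.3 Missing Data

An average of other zero-filled columns reduces the loss on observed rows and increases it on hidden rows. The margin $\Delta$ measures the net gain. It is $1-3\omega$ for the worst mask and about $(1-\omega)(1-2\omega)$ for a random mask.

## 5 Conclusion

The $\ell_1$ loss handles a constant fraction of missing entries without knowing their locations. Against adversarial noise it is polynomially weaker than least squares, and it can have no tolerance at all. We have not determined the noise tolerance for $n<d^3$ or at $\chi=1$. The converse for random masks assumes a cluster with $o(n)$ samples. As in [CJW], our results concern subspace detection and do not address connectivity within clusters.

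## A Proofs for the Deterministic Model

### A.1 Optimality Conditions

**Lemma A.1.** *Let $c$ minimize $F_i$ among subspace-preserving vectors. There is $\nu\in\partial\Phi(x_i-Xc)$ with $\Lambda\langle\nu,x_j\rangle\in\partial|\cdot|(c_j)$ for all $j\in T_i$. If also $\Lambda|\langle\nu,x_k\rangle|<1$ for all $k$ from other subspaces, then every minimizer of $F_i$ is subspace-preserving.*

*Proof.* The first claim is the subgradient optimality condition. It gives $F_i(c)=\Lambda\langle\nu,x_i\rangle$. By (2.1) applied to $\Lambda\nu$, any vector with a nonzero entry outside $T_i$ has a strictly larger value. ∎

### A.2 Proof of Theorem 3.1

In each of $\operatorname{span}(\mathbf e_1,\mathbf e_2)$ and $\operatorname{span}(\mathbf e_3,\mathbf e_4)$, take the unit vectors at angles $j\pi/M$ for $0\le j<M$. Deleting one leaves an angular gap $2\pi/M$, so $r=\cos(\pi/M)$.

Replace the sample $\mathbf e_1$ by $\mathbf e_1+\delta\mathbf e_3$. Its objective splits into one problem for each plane.

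The objective for the first plane is at least $\|c\|_1+\lambda(1-r\|c\|_1)$, and it equals $\lambda$ at zero. For $\lambda\le1$, zero is its only minimizer.

In the second plane, zero costs $\lambda\delta$, while putting weight $\delta$ on $\mathbf e_3$ costs $\delta$. For $\lambda>1$, every minimizer therefore has a false positive. ∎

## B Proofs for the Random Model

### B.1 Probabilistic Tools

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $1/d$. We may intersect polynomially many such events. Throughout, $\epsilon>0$ is fixed and sufficiently small. Implied constants may depend on $\alpha$ and $\vartheta$, and $o(1)$ terms may also depend on $\epsilon$. Standard concentration, net and Gaussian singular value bounds can be found in [V18].

Realize the model as $y_j=U_\ell a_j$. Here $a_j$ is uniform on $S^{d_\ell-1}$, $U_\ell=G_\ell(G_\ell^TG_\ell)^{-1/2}$, and $G_\ell$ is an $n\times d_\ell$ standard Gaussian matrix. All the $a_j$ and $G_\ell$ are independent. When $i$ is fixed we drop $\ell$ and write
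$$a=a_i,\qquad A=[a_j]_{j\in T_i},\qquad p_j=\langle a_j,a\rangle .$$

For a fixed unit vector $v$, the density of a spherical coordinate gives
$$\mathbb P(|\langle a_j,v\rangle|>x)\le2e^{-d_\ell x^2/2},\qquad \mathbb P(|\langle a_j,v\rangle|>x)=e^{-d_\ell x^2/2}d^{o(1)}\ \text{ if }x=O(\zeta).\tag{B.1}$$
In particular, w.o.p. all $|p_j|\le\log d/\sqrt d$.

**Lemma B.1.** *Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^q$. Let $f_b:\mathbb R\to\mathbb R$ be $L_b$-Lipschitz, and put $\bar L^2=\sum_bL_b^2$. With probability at least $1-2e^{-u}$,*
$$\sup_{\|v\|=1}\Big|\sum_b\big(f_b(\langle g_b,v\rangle)-\mathbb Ef_b(\langle g_b,v\rangle)\big)\Big|\le\bar L\,(2\sqrt q+\sqrt{2u}).$$

*Proof.* By symmetrization and contraction, each one-sided supremum has mean at most $2\mathbb E\|\sum_bL_bg_b\|\le2\bar L\sqrt q$. Each is an $\bar L$-Lipschitz function of $(g_b)$, so Gaussian concentration applies. ∎

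We have $\sqrt{d/n}\le1/d$. The singular value bounds and Lemma B.1 therefore give, w.o.p. for every subspace,
$$\|U-G/\sqrt n\|=O(1/d),\qquad \Phi(Uv)=(1+O(1/d))\|v\|\quad\text{for all }v.\tag{B.2}$$

### B.2 How Far Noise Can Move a Sign Vector

**Lemma B.2.** *Let $G$ be an $n\times q$ standard Gaussian matrix with $q\le d$, and let $h\sim N(0,I_n)$ be independent of $G$. W.o.p., for all unit $v$, all $z$ and all $\nu\in\partial\Phi(Gv/\sqrt n+z)$,*
$$\frac{|\langle\nu,h\rangle|}{\sqrt n}\le\zeta\Big(\frac23+\frac{\|z\|^2}{3\delta_*^2}+o(1)\Big).$$

*Proof.* Put $t=\zeta/m$. For scalars $g,h$, define
$$f(g,h)=|h|-2\min\{|h|,g^2/t^2\}\,\mathbf 1\{gh<0\}.$$
For every real $\xi$ and every $\sigma\in\partial|\cdot|(g+\xi)$, we claim that
$$\sigma h\le f(g,h)+2\xi^2/t^2.\tag{B.3}$$
If $gh\ge0$ or $|\xi|\ge|g|$, the right side is at least $|h|$. Otherwise $\sigma h=-|h|\le f(g,h)$.

The function $f(\cdot,h)$ is $4|h|^{1/2}/t$-Lipschitz. The normal density is at most $\gamma/2$, so for standard normal $g$,
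$$\mathbb E_gf(g,h)\le\gamma\int_0^{t|h|^{1/2}}\Big(|h|-\frac{x^2}{t^2}\Big)dx=\frac23\gamma t|h|^{3/2}.$$

W.o.p., $\frac1n\sum_b|h_b|^{3/2}=m+o(1)$ and $\sum_b|h_b|\le n$. Condition on such an $h$. Write $\nu=\sigma/(\gamma\sqrt n)$, sum (B.3) over coordinates with $\xi_b=\sqrt n z_b$, and apply Lemma B.1 with $u=d$. This gives
$$\frac{\langle\nu,h\rangle}{\sqrt n}\le\frac23t(m+o(1))+\frac{2\|z\|^2}{\gamma t^2}+O\Big(\frac1{dt}\Big).$$
The middle term equals $\zeta\|z\|^2/(3\delta_*^2)$, and the last is $O(\zeta/\log d)$. The same argument applies to $-h$. ∎

### B.3 The Neighbors of a Sample

Write $a_j=p_ja+(1-p_j^2)^{1/2}a_j^\perp$. Given $a$ and the $p_j$, the $a_j^\perp$ are independent and uniform on the unit sphere of $a^\perp$.

Suppose $J\subseteq T_i$ is determined by the $p_j$ and $|J|\le d^{1-\epsilon'}$ for a fixed $\epsilon'>0$. Then w.o.p. $\|p_J\|=o(1)$, and $[a_j^\perp]_{j\in J}$ is a tall Gaussian matrix with normalized columns. Hence w.o.p.
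$$\text{all singular values of }A_J\text{ are }1+o(1).\tag{B.4}$$

**Lemma B.3.** *Suppose $\chi+4\alpha\epsilon<1$, and put $k_0=d^{\chi+4\alpha\epsilon}$. W.o.p., for every $i$ there are vectors $w$ and $\bar c$, depending only on the $a_j$, such that*

*(a) $\|w\|\le1$, $\ \langle w,a\rangle\ge1-k_0\zeta^2$, and $\|A^Tw\|_\infty\le(1-2\epsilon+o(1))\zeta$;*

*(b) $\|\bar c\|_1=1$, $\ \langle A\bar c,a\rangle\ge(1-\epsilon/2)\zeta$, and $\|A\bar c\|=o(1)$.*

*Proof.* (a) Let $J=\{j:|p_j|>(1-2\epsilon)\zeta\}$. By (B.1), $\mathbb E|J|\le d^{\chi+4\alpha\epsilon(1-\epsilon)+o(1)}$. A Chernoff bound gives $|J|\le k_0/\log^2d$ w.o.p.

Let $P$ be the projection onto the span of $A_J$, and set $w=a-Pa$. By (B.4),
$$\|Pa\|^2\le2\|p_J\|^2\le 2k_0/d\le k_0\zeta^2 .$$
This gives the first two claims.

For $j\in J$ we have $\langle w,a_j\rangle=0$. For $j\notin J$, the vector $a_j^\perp$ is conditionally independent of $Pa$. So w.o.p.
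$$|\langle w,a_j\rangle|\le|p_j|+|\langle Pa,a_j^\perp\rangle|\le(1-2\epsilon)\zeta+\|Pa\|\frac{\log d}{\sqrt d}.$$
The last term is $o(\zeta)$, because $\|Pa\|$ is polynomially small.

(b) By (B.1), the expected number of $j$ with $|p_j|\ge(1-\epsilon/2)\zeta$ is at least a positive power of $d$. W.o.p. we can choose a set $J$ of $\lceil\log d\rceil$ such indices. Take $\bar c_j=\operatorname{sgn}(p_j)/|J|$ on $J$ and zero elsewhere, and use (B.4). ∎

### B.4 Proof of Theorem 3.2: Success

Suppose $\chi<1$, and choose $\Lambda=(1+\epsilon)/\zeta$.

- If $\chi<1/2$, require $\chi+4\alpha\epsilon<1/2$ and set $\delta=(1-3\epsilon)\delta_*$.
- If $1/2\le\chi<1$, require $\chi+4\alpha\epsilon<1$ and set $\delta=d^{-1/4-\chi-5\alpha\epsilon}$.

In both cases $\delta\le\delta_*$. Let $Z$ have level at most $\delta$. None of the events used below depends on $Z$.

**No false positives.** Let $c$ minimize $F_i$ among subspace-preserving vectors, and put $u=y_i-Yc$. From $F_i(c)\le F_i(0)$ and (B.2),
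$$(1-\epsilon)\zeta\|c\|_1+\|u\|\le1+O(\zeta^{3/2})(1+\|c\|_1).$$
From Lemma B.3(a),
$$\|u\|\ge\langle Uw,u\rangle\ge1-k_0\zeta^2-(1-2\epsilon+o(1))\zeta\|c\|_1 .$$
Together these give
$$\|c\|_1=O\big((k_0\zeta+\zeta^{1/2})/\epsilon\big),\qquad \|u\|\ge1-o(1).$$
For either choice of $\delta$, it follows that $\delta(1+\|c\|_1)\le(1-3\epsilon+o(1))\delta_*$.

The residual is $u+z_i-Zc$. By (B.2), dividing it by $\|u\|$ gives $Gv/\sqrt n+z$, with $v$ a unit vector and $\|z\|\le(1-3\epsilon+o(1))\delta_*$. Positive scaling does not change $\partial\Phi$.

For $k$ in another subspace $S_{\ell'}$, apply Lemma B.2 with $h=G_{\ell'}a_k$. Since $\|x_k-h/\sqrt n\|=o(\zeta)$, every subgradient $\nu$ at the residual satisfies
$$\Lambda|\langle\nu,x_k\rangle|\le(1+\epsilon)\Big(\frac23+\frac{(1-3\epsilon)^2}3+o(1)\Big)<1 .$$
Lemma A.1 now applies.

**Nonzero solutions.** Suppose zero minimizes $F_i$. Then some $\nu\in\partial\Phi(x_i)$ has $\Lambda|\langle\nu,x_j\rangle|\le1$ for all $j\in T_i$. Hence $\Lambda\langle\nu,X\bar c\rangle\le1$.

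Write $A\bar c=\bar p\,a+v^\perp$ with $v^\perp\perp a$. By Lemma B.3(b), $\bar p\ge(1-\epsilon/2)\zeta$ and $\|v^\perp\|=o(1)$. Also $\langle\nu,y_i\rangle\ge\Phi(x_i)-\delta/\gamma=1-o(1)$.

If $v^\perp\ne0$, apply Lemma B.2 to the one-column matrix $Ga$ and the independent vector $Gv^\perp/\|v^\perp\|$. It gives $|\langle\nu,Uv^\perp\rangle|=O(\zeta\|v^\perp\|)=o(\zeta)$. Finally, $|\langle\nu,Z\bar c\rangle|\le\delta/\gamma=o(\zeta)$. Therefore
$$\Lambda\langle\nu,X\bar c\rangle\ge(1+\epsilon)(1-\epsilon/2-o(1))>1,$$
a contradiction.

Thus $\operatorname{tol}(Y)\ge\delta$ w.o.p. Letting $\epsilon\to0$ proves the lower bounds on the tolerance.

### B.5 An Auxiliary Euclidean Problem

For $R\ge R_0:=(1-\epsilon)/\zeta$, let $c_R$ and $w_R$ solve the dual pair
$$\min_c\ \|c\|_1+R\|a-Ac\|,\qquad \max\{\langle a,w\rangle:\|A^Tw\|_\infty\le1,\ \|w\|\le R\}.$$
Testing multiples of $a$ in the dual gives
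$$\|w_R\|\ge\langle a,w_R\rangle\ge\min\{R,1/\|A^Ta\|_\infty\}.\tag{B.5}$$
Put $\hat w=w_R/\|w_R\|$ and $\rho=\|a-Ac_R\|$. Comparison with $c=0$ gives $\rho\le1$. Complementary slackness gives
$$\langle w_R,Ac_R\rangle=\|c_R\|_1,\qquad a-Ac_R=\rho\hat w,\qquad \|w_R\|=R\ \text{ if }\rho>0.\tag{B.6}$$

**Lemma B.4.** *The following hold w.o.p.*

*(a) For a constant $C_1$, we have $\rho=0$ whenever $R\ge C_1\sqrt d$.*

*(b) If $\chi>1$ and $i$ belongs to a smallest subspace, then $\rho=0$ for all $R\ge R_0$.*

*(c) If $1/2\le\chi<1$ and $i$ belongs to a smallest subspace, then $\|c_R\|_1\ge d^{\chi-1/2-8\alpha\epsilon}$ for all $R\ge R_0$.*

*Proof.* (a) Since $N_\ell\ge2d_\ell$, w.o.p. $\|A^Tw\|\gtrsim\sqrt{N_\ell/d_\ell}\,\|w\|$ for all $w$. Every dual feasible $w$ then has norm $O(\sqrt d)$, and (B.6) applies.

(b) For a fixed unit vector $v$, (B.1) gives
$$\mathbb P\big(\|A^Tv\|_\infty\le(1+2\epsilon)\zeta\big)\le\exp\big(-d^{\alpha-\alpha\vartheta(1+2\epsilon)^2+o(1)}\big).$$
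For small $\epsilon$, the exponent of $d$ exceeds one. Take a union bound over a $1/d$-net of size at most $(3d)^d$. W.o.p., every unit $v$ has $\|A^Tv\|_\infty\ge(1+2\epsilon)\zeta-1/d>1/R_0$. Thus $\|w_R\|<R_0$, and (B.6) applies.

(c) By (B.1), w.o.p. there is a set $J$ of $\lceil d^{\chi-7\alpha\epsilon}\rceil$ indices with $|p_j|\ge(1+3\epsilon)\zeta$. Let $c'_j=\tau\operatorname{sgn}(p_j)$ on $J$ and zero elsewhere, where $\tau=\epsilon\zeta/2$.

We have $\|a-Ac'\|\le1-\langle a,Ac'\rangle+\frac12\|Ac'\|^2$ and $1/R\le(1+2\epsilon)\zeta$. With (B.4), these give
$$\|c'\|_1/R+\|a-Ac'\|\le1-|J|\tau\epsilon\zeta+|J|\tau^2=1-|J|\tau^2 .$$
By optimality, $\rho\le1-|J|\tau^2$. On the other hand, $\rho\ge\langle a,a-Ac_R\rangle\ge1-\|c_R\|_1\log d/\sqrt d$. Comparing the two bounds proves (c). ∎

### B.6 Constructing the Noise

Fix $i$ in $S_\ell$ and $k$ in another subspace $S_{\ell'}$. Define
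$$\zeta_\ell=\zeta\sqrt{d/d_\ell},\qquad t=(1+3\epsilon)\zeta_\ell/m,\qquad \beta=\mathbb Ee^{-t^2|h|/2},\qquad \Lambda_R=R(1+C_2/d)/\beta,$$
where $h$ is standard normal and $C_2$ is a large constant. Note that $\beta=1-o(1)$. By (B.1), with probability $1-o(1)$,
$$\|A^Ta\|_\infty\le(1+\epsilon)\zeta_\ell.\tag{B.7}$$

**Lemma B.5.** *Condition on all the $a_j$, assume (B.7), and fix $R\ge R_0$. The following hold w.o.p.*

*(a) If $\rho=0$, replace $y_i$ by $y_i+\delta y_k$. For all $\delta>0$ and all $\Lambda\ge\Lambda_R$, no minimizer of $F_i$ is subspace-preserving.*

*(b) If $\rho>0$, there is a $Z$, supported on the columns from $S_\ell$ and of level at most*
$$\frac{(1+O(\epsilon))K\zeta_\ell^{3/2}}{1+\|c_R\|_1},$$
*such that the same conclusion holds for all $\Lambda\in[\Lambda_R,(1+\epsilon^2\zeta^2/4)\Lambda_R]$.*

*Proof.* Write $c=c_R$ and $w=w_R$.

**The dual vector.** The vectors $g=G\hat w$ and $h=G_{\ell'}a_k$ are independent standard Gaussians. Set
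$$\sigma_b=\operatorname{sgn}\big(g_b+t\operatorname{sgn}(h_b)|h_b|^{1/2}\big),\qquad \nu_0=\sigma/(\gamma\sqrt n).$$
Integrating first over $g_b$ gives
$$\mathbb E\sigma_bg_b=\gamma\beta,\qquad \mathbb E\sigma_bh_b=\gamma tm(1+O(t^2)).$$
The part of row $b$ of $G$ orthogonal to $\hat w$ is independent of $\sigma_b$. So $G^T\sigma/(\gamma n)$ is an average of independent sub-Gaussian vectors with mean $\beta\hat w$. A net argument and (B.2) give, w.o.p.,
$$\|U^T\nu_0-\beta\hat w\|=O(1/d),\qquad \langle\nu_0,y_k\rangle=(1+o(1))tm .$$

By (B.2) and the Hahn–Banach theorem, there is $\nu_1$ with $U^T\nu_1=\beta\hat w-U^T\nu_0$ and $\Phi^*(\nu_1)\le C_2/d$. Define $\nu=\|w\|(\nu_0+\nu_1)/\beta$. Then
$$U^T\nu=w,\qquad \Phi^*(\nu)\le\Lambda_R,\qquad \langle\nu,y_k\rangle=(1+3\epsilon+o(1))\zeta_\ell\|w\|.$$
By (B.5) and (B.7), $\zeta_\ell\|w\|\ge1-\epsilon$. Hence
$$\langle\nu,y_k\rangle-1\ge\epsilon\zeta\|w\|.\tag{B.8}$$
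Also $|\langle\nu,y_j\rangle|=|\langle w,a_j\rangle|\le1$ for $j\in T_i$.

**Part (a).** Here $y_i=Yc$. By (2.1) and (B.6), every subspace-preserving vector has value at least $\|c\|_1+\delta\langle\nu,y_k\rangle$. The vector $c+\delta\mathbf e_k$ has value $\|c\|_1+\delta$, which is smaller by (B.8).

**Part (b): the noise.** Put $s=\epsilon\zeta$ and $f=U\hat w-sy_k$. Obtain $f^+$ from $f$ by setting to zero each coordinate with $\sigma_bf_b<0$. Let
$$D_b=\max\{0,-\sigma_b(g_b-sh_b)\}.$$
By (B.2), the vector of absolute values of $f^+-f$ is within $O(1/d)$ of $D/\sqrt n$ in Euclidean norm.

Given $h_b$, the variable $D_b$ vanishes unless $g_b$ lies in an interval of length $I_b=t|h_b|^{1/2}+s|h_b|$. On that interval, it equals the distance from $g_b$ to the endpoint $sh_b$. Therefore
$$\mathbb ED_b\le\frac\gamma4\mathbb EI_b^2=O(\zeta^2),\qquad \mathbb ED_b^2\le\frac\gamma6\mathbb EI_b^3=(1+O(\epsilon))K^2\zeta_\ell^3 .$$
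Since $D_b\le I_b$, the variables $D_b/\zeta$ are uniformly sub-Gaussian. By Bernstein's inequality, w.o.p. the empirical means of $D_b$ and $D_b^2$ deviate by $O(\zeta/d)$ and $O(\zeta^2/d)$, respectively. So
$$\Phi(f^+-f)=O(\zeta^2),\qquad \|f^+-f\|\le(1+O(\epsilon))K\zeta_\ell^{3/2}.$$

Now $\|w\|=R$. Thus $\langle\nu,f\rangle=R(1-O(\zeta^2))$ and $\langle\nu,f^+-f\rangle=O(R\zeta^2)$. Define
$$\psi=\frac{\langle\nu,f\rangle}{\langle\nu,f^+\rangle}=1+O(\zeta^2),\qquad e=\rho\psi f^+,\qquad z=e-\rho f .$$
Then $\langle\nu,z\rangle=0$ and $\|z\|\le(1+O(\epsilon))K\zeta_\ell^{3/2}$. Spread this vector over the columns by setting
$$z_i=\frac z{1+\|c\|_1},\qquad z_j=-\frac{\operatorname{sgn}(c_j)\,z}{1+\|c\|_1}\quad(j\in T_i).$$
This noise has the required level, and $x_i-Xc=\rho U\hat w+z=\rho sy_k+e$.

**Part (b): the comparison.** The noise is orthogonal to $\nu$, so $|\langle\nu,x_j\rangle|\le1$ on $T_i$ and $\langle\nu,Xc\rangle=\|c\|_1$. By (2.1), every subspace-preserving vector has value at least
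$$\langle\nu,x_i\rangle=\|c\|_1+\rho s\langle\nu,y_k\rangle+\langle\nu,e\rangle .$$
The vector $c+\rho s\mathbf e_k$ has value $\|c\|_1+\rho s+\Lambda\Phi(e)$.

The signs of $e$ agree with $\sigma$, so $\langle\nu,e\rangle\ge R(1-C_2/d)\Phi(e)/\beta$. Also $\Phi(e)\le2\rho$ and $1/d=o(\zeta^2)$. For $\Lambda$ in the stated interval,
$$\Lambda\Phi(e)-\langle\nu,e\rangle\le\big(\tfrac12+o(1)\big)\rho R\epsilon^2\zeta^2<\rho s\big(\langle\nu,y_k\rangle-1\big),$$
where the last step uses (B.8). Hence $c+\rho s\mathbf e_k$ is strictly better than every subspace-preserving vector. ∎

### B.7 Proof of Theorem 3.2: Failure

**Small $\Lambda$.** Take $i'$ in a largest subspace, and leave that subspace clean. Let $\nu=\operatorname{sgn}(y_{i'})/(\gamma\sqrt n)$. By (B.2), $\|U^T\nu\|\le1+O(1/d)$. This vector is independent of the $a_j$ with $j\in T_{i'}$. So (B.1) gives
$$\max_{j\in T_{i'}}|\langle\nu,y_j\rangle|\le(1+\epsilon/2)\zeta$$
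with probability $1-o(1)$.

If $\Lambda\le(1-\epsilon/2)/\zeta$, then (2.1) applied to $\Lambda\nu$ shows that zero is strictly better than every other subspace-preserving vector. So LAD-SSC fails. This range includes all $\Lambda\le\Lambda_{R_0}$.

**Large $\Lambda$.** Take the grid $R_j=R_0(1+\epsilon^2\zeta^2/4)^j$, ending at its first point above $C_1\sqrt d$. It has $O(\epsilon^{-2}\zeta^{-2}\log\log d)=o(d)$ points, so Lemma B.5 holds at all of them simultaneously. By Lemma B.4(a), the last point has $\rho=0$. The resulting intervals therefore cover $[\Lambda_{R_0},\infty)$.

- For $\chi<1/2$, take $i$ in a largest subspace. Then $\operatorname{tol}(Y)\le(1+O(\epsilon))\delta_*$.
- For $1/2\le\chi<1$, take $i$ in a smallest subspace. Lemma B.4(c) gives $\operatorname{tol}(Y)\le d^{-1/4-\chi+8\alpha\epsilon+o(1)}$.
- For $\chi>1$, take $i$ in a smallest subspace. By Lemma B.4(b), Lemma B.5(a) applies at $R_0$. The largest subspace stays clean, so the same data also cause failure for small $\Lambda$. This proves statement (a) and $\operatorname{tol}(Y)=0$.

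Letting $\epsilon\to0$ completes the three-case formula.

For statement (b), Markov's inequality shows that, with probability $1-o(1)$, the first column of at least half of the subspaces satisfies (B.7). Keep $S_1$ clean, and take $k$ and $i'$ from it. Assign the $o(d)$ grid points to distinct other subspaces satisfying (B.7). Apply Lemma B.5 in each, with $\delta=\delta_*$ in part (a).

Each comparison involves only one subspace and the clean column $k$, so the perturbations do not interfere. Their sum causes failure for every $\Lambda$. ∎

### B.8 Proof of Proposition 3.5

Fix $\epsilon<1/4$ with $\chi+4\alpha\epsilon<1/2$. In (1.1), take $\lambda=(1+\epsilon)/\zeta$, and let the noise level be at most $\delta=\epsilon\zeta/10$. Let $c$ be optimal among subspace-preserving vectors, with residual $e$.

Comparison with zero gives $\|c\|_1/\lambda+\|e\|^2/2\le(1+\delta)^2/2$. Lemma B.3(a) gives
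$$\tfrac12\|e\|^2\ge\langle Uw,e\rangle-\tfrac12\ge\tfrac12-o(\zeta)-\delta-\big((1-2\epsilon+o(1))\zeta+\delta\big)\|c\|_1 .$$
Hence $(0.9\epsilon-o(1))\zeta\|c\|_1\le2\delta+o(\zeta)$, and $\|c\|_1\le1$.

W.o.p., $\|U^Ty_k\|=O(1/d)$ for every $k$ from another subspace. It follows that
$$|\langle e,x_k\rangle|\le O(1/d)+2\delta+\delta(1+\delta)<1/\lambda .$$
Thus $c$ satisfies the optimality conditions of the full Lasso. The optimal residual is unique, so the strict inequality excludes false positives in every minimizer.

By Lemma B.3(b), some $j$ has $|\langle x_i,x_j\rangle|\ge(1-\epsilon/2)\zeta-3\delta>1/\lambda$. So zero is not optimal. ∎

## C Proofs for Missing Data

We use two standard facts. A coordinate of a uniform point on $S^{q-1}$ has mean absolute value at least $\gamma/\sqrt q$. Also, for $q\ge2$, a 1-Lipschitz function on a Euclidean product of copies of $S^{q-1}$ exceeds its mean by $x$ with probability at most $e^{-c'qx^2}$, where $c'$ is absolute [L01, Chapter 5].

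### C.1 Proof of Theorem 3.3

**No false positives.** Choose the subgradient $\nu=\sigma/(\gamma\sqrt n)$ in Lemma A.1 as a measurable function of the observed columns of the subspace of $i$. For $k$ in another subspace, $y_k$ is uniform on $S^{n-1}$ and independent of $\sigma$.

Since $\|\sigma\odot\Omega_k\|\le\sqrt n$, the cap bound gives
$$|\langle\sigma,x_k\rangle|\le|\langle\sigma\odot\Omega_k,y_k\rangle|+\eta\le\sqrt{6\log N}+\eta<1/\lambda,$$
except with probability $2/N^3$. A union bound over pairs and Lemma A.1 exclude false positives, except with probability $2/N$.

**Nonzero solutions.** Fix $i$ in $S_\ell$. Put
$$q_b=\frac1{|T_i|}\sum_{j\in T_i}\Omega_{bj},\qquad \xi_b=2\Omega_{bi}-1,\qquad \bar x=\Omega_i\odot y_i .$$
Then $\sum_b\xi_bq_b=n\Delta_i$, and
$$\|\bar x\|_1-\|\bar x-q\odot y_i\|_1=\sum_b\xi_bq_b|Y_{bi}|.$$
The right side has mean at least $\gamma\Delta\sqrt n$ and is $\sqrt n$-Lipschitz in $y_i$. It is therefore at least $\frac34\gamma\Delta\sqrt n$, except with probability $e^{-c_0\Delta^2n}$.

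Now condition on $S_\ell$ and $y_i$. For $j\in T_i$, let $\tau=\mathbb E|\langle y_j,y_i\rangle|\ge\gamma/\sqrt{d_\ell}$, and set
$$c_j=\frac{\operatorname{sgn}\langle y_j,y_i\rangle}{\tau|T_i|},\qquad v=\sum_{j\in T_i}c_j\,\Omega_j\odot y_j .$$
Then $1\le\|c\|_1\le\sqrt d/\gamma$, and by symmetry $\mathbb Ev=q\odot y_i$. By independence,
$$\mathbb E\|v-q\odot y_i\|\le\frac1{\tau\sqrt{|T_i|}}\le\frac{\gamma\Delta}8$$
when $C_0$ is large.

The vector $\operatorname{sgn}\langle y_j,y_i\rangle\,y_j$ is uniform on a hemisphere. This law is the image of the uniform law on the sphere under a 1-Lipschitz fold. The function $\|v-q\odot y_i\|$ is $(\tau\sqrt{|T_i|})^{-1}$-Lipschitz in these vectors. So it is at most $\gamma\Delta/4$, except with probability $e^{-c_0\Delta^2N_\ell}$. If $d_\ell=1$, it is identically zero.

On both events, $\|\bar x\|_1-\|\bar x-v\|_1\ge\gamma\Delta\sqrt n/2$. Since $\lambda\eta<1$,
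$$F_i(0)-F_i(c)\ge\frac{\lambda\gamma\Delta\sqrt n}2-\lambda\eta(2+\|c\|_1)-\|c\|_1\ge\frac{\lambda\gamma\Delta\sqrt n}2-\frac{4\sqrt d}\gamma .$$
This is positive by (3.1). A union bound over $i$ finishes the proof. ∎

### C.2 Proof of Theorem 3.4

**Success.** In (a), $|O_j\cap O_i|\ge(1-2\omega)n$ and $|O_j\setminus O_i|\le\omega n$. So $\Delta\ge1-3\omega$.

In (b), $\Delta_i$ is an average of $n$ independent variables in $[-1,1]$ with mean $(1-\omega)(1-2\omega)$. By Hoeffding's inequality, $\Delta$ is at least half this value with probability $1-o(1)$.

In both cases, apply Theorem 3.3 with $\eta=0$, conditionally on the mask.

**Failure.** For subspace-preserving $c$, the triangle inequality gives
$$F_i(c)-F_i(0)\ge\|c\|_1+\lambda H(c),\qquad H(c)=\sum_b(1-2\Omega_{bi})\,|(Xc)_b| .$$
It suffices to find $i$ such that $H\ge0$ on all such $c$.

*Fixed masks.* We may assume $1/3<\omega\le1/2$. Take disjoint row sets $M$ and $M'$ of size $\lfloor\omega n\rfloor$, and let $M''$ be the remaining rows. Hide $M$ in column $i$, and hide $M'$ in every other column. Then
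$$H(c)=\|(Yc)_M\|_1-\|(Yc)_{M''}\|_1 .$$
The vector $Yc$ lies in the range of the Gaussian matrix $G$ that generates the subspace. Since $d=o(n)$, Lemma B.1 with $u=\sqrt n$ gives, uniformly over unit $v$,
$$\|(Gv)_M\|_1-\|(Gv)_{M''}\|_1=\gamma(3\omega-1)n+o(n)>0 .$$

*Random masks.* Take $i$ in a subspace with $N_\ell=o(n)$. With probability $1-o(1)$, all $\|y_j\|_1\ge\sqrt n/2$. Condition on such a $Y$, and let $\|c\|=1$.

Subtract an independent copy of the mask, and apply Jensen's and Khintchine's inequalities. This gives
$$\mathbb E|(Xc)_b|\ge\frac{\omega(1-\omega)}{\sqrt2}\Big(\sum_jc_j^2Y_{bj}^2\Big)^{1/2}\ge\frac{\omega(1-\omega)}{\sqrt2}\sum_jc_j^2|Y_{bj}| .$$
Column $i$ of the mask is independent of $Xc$, so
$$\mathbb EH(c)\ge\frac{(2\omega-1)\,\omega(1-\omega)}{2\sqrt2}\sqrt n .$$

The rows of the mask are independent. With independent random signs $\varepsilon_b$, symmetrization and contraction give
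$$\mathbb E\sup_{\|c\|=1}|H(c)-\mathbb EH(c)|\le4\,\mathbb E\|X_{T_i}^T\varepsilon\|\le4\sqrt{N_\ell}=o(\sqrt n).$$
By Markov's inequality and homogeneity, $H\ge0$ on all subspace-preserving vectors with probability $1-o(1)$. ∎
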